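# Private Distributed Convex Optimization with Nearly Linear Communication in Every Norm via Local Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, the communication and the pure differential privacy budget that a network of fixed size needs to minimize a sum of Lipschitz convex functions. The answer does not depend on the norm. For every norm on $\mathbb R^d$, we construct an algorithm that reaches accuracy $\alpha$ with $B=\tilde O(d/\alpha)$ bits per agent. Between messages, the agents perform noise-free local updates. The complete transcript is $\delta B$-differentially private against an arbitrary $\delta$-Lipschitz change of one objective. In every norm, the budget is nearly optimal for $\delta\le\alpha$, and the bit count is nearly optimal for $\alpha\ge1/d$. The communication bound extends to arbitrary bounded convex functions on an arbitrary convex body. For smooth objectives it improves to $\tilde O(d/\sqrt\alpha)$.

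## I. Introduction

Agents that minimize a sum of private objectives pay twice for each message: it uses bandwidth, and it informs whoever is listening. Local computation has neither cost, so it is natural to ask how much of the work can be done locally.

Maithripala, Qiu and Lin [1] studied this question for gradient tracking with one local update between communication rounds. They showed that an eavesdropper recovers every gradient, including those that were never sent. Following [2], they then added noise at the communication rounds and proved pure differential privacy (DP) against affine changes of an objective. This leaves open how far communication and privacy loss can fall when local work is unrestricted and the protected changes are not affine.

The study of communication in bits goes back to Tsitsiklis and Luo [3]. For two agents on the cube, they gave an $\tilde O(d^2)$-bit algorithm and an $\Omega(d\log(1/\alpha))$ lower bound; see [4]–[6] for later work. Better upper bounds have relied on special geometry. Quantized gradient methods use $\tilde O(d/\alpha^2)$ bits in $\ell_p$ norms [7]. In the Euclidean norm, proximal methods need $O(1/\alpha)$ rounds [8], but transferring them to another norm through John's ellipsoid can cost a factor $\sqrt d$. For the number of gradient evaluations, a dependence on geometry is unavoidable: it is $O(1/\alpha^2)$ on the Euclidean ball and $\Omega(d)$ on the cube [9].

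On the privacy side, standard noisy gradient tracking faces impossibility results [10], and the optimal rates without a trusted server in [11] concern approximate DP and the Euclidean norm. A trusted curator can use the exponential mechanism [12], [13] or purify a final output [14]. Those methods protect the output, but not the messages used to compute it.

The algorithm proposed here moves a public point along straight lines. Each agent silently integrates its own gradient along the path and stores the result in a hierarchy of registers. Messages redistribute the contents of these registers without changing their sum. Noise and motion are matched so that a Gibbs measure is exactly invariant. The error is then controlled by volume ratios, which are the same in all norms.

Several ingredients are borrowed. The register schedule is that of tree aggregation [15], whose correlated noise is known to help private optimization [16]. The noise law comes from the $K$-norm mechanism [17]. The dynamics draw on Hamiltonian descent [18], piecewise deterministic samplers [19] and momentum-conserving thermostats [20]. Messages are compressed by minimal random coding, analyzed under DP in [21].

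The contributions are the following.

1. **Main result (Theorem 3).** In every norm, $B=O\big((d/\alpha)\log^2(4nd/\alpha)\big)$ bits per agent suffice for accuracy $\alpha$. The same transcript is $\delta B$-DP for all $\delta>0$ simultaneously.
2. **Optimality (Theorem 1).** For two agents and every norm, both bounds are tight up to logarithmic factors, in the ranges given in the abstract.
3. **Other function classes (Theorems 4 and 5).** For fixed $n$, $\tilde O(d/\alpha)$ bits suffice for all $[0,1]$-valued convex functions on any convex body. For smooth functions in any norm, $\tilde O(d/\sqrt\alpha)$ bits suffice.

To my knowledge, no bound nearly linear in $d$ was known for general norms, even for two agents, constant accuracy and no privacy.

## II. Problem Formulation and Preliminaries

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, with unit ball $\mathcal B$ and dual norm $\|\cdot\|_*$. Euclidean and Frobenius norms are written $|\cdot|$. The letters $c,C$ denote positive absolute constants. Given a public nonempty closed convex set $X\subseteq\mathcal B$, the $n$ agents solve
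$$
\min_{x\in X} f(x):=\frac1n\sum_{i=1}^n f_i(x).
$$
Let $x^\star$ be a minimizer and $f^\star=f(x^\star)$.

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz in $\|\cdot\|$, and is known only to agent $i$.

**Assumption 2.** The graph is connected, and every message is relayed to all agents along a spanning tree. We count the bits that each agent originates, in the worst case. Local computation is unrestricted. The agents have private coins and a public random string.

The *transcript* consists of the public string and all messages. It determines who speaks next, and it determines the output $\hat x\in X$. An algorithm is *$\alpha$-accurate* if $\mathbb E f(\hat x)-f^\star\le\alpha$ on every instance. Throughout, $0<\alpha\le1$ and $\ell:=\log(4nd/\alpha)$.

For convex $\psi$, let $\nabla\psi(x)$ be the Steiner point of $\partial\psi(x)$. This is the average of $\nabla_w\psi'(x;w)$ over $w$ in the Euclidean unit ball, and it is a Borel choice of subgradient. If $\psi-\tilde\psi$ is $\delta$-Lipschitz, so is $\psi'(x;\cdot)-\tilde\psi'(x;\cdot)$. Hence $\|\nabla\psi(x)-\nabla\tilde\psi(x)\|_*\le\delta$ for every $x$. We write $v:=\nabla\|\cdot\|_*$, which takes values in $\mathcal B$.

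### A. Differential Privacy

**Definition 1.** Two instances are *$\delta$-adjacent* if they differ only at one agent $i$, and $f_i-f_i'$ is $\delta$-Lipschitz.

In the Euclidean norm, this includes the affine changes considered in [1].

**Definition 2.** An algorithm is *$\epsilon$-DP for $\delta$-adjacency* if the probabilities of any measurable set of transcripts under two $\delta$-adjacent instances differ by a factor of at most $e^\epsilon$.

### B. Noise Parameters

Let $Z_1,\dots,Z_n$ be independent with density proportional to $e^{-\|z\|_*}$. We fix $\lambda\in(0,\frac12]$ and $D\ge d$ such that
$$
\mathbb E\exp\big(\lambda\|Z_1+\dots+Z_n\|_*\big)\le e^D. \tag{1}
$$
In every norm, scaling gives $\mathbb Ee^{\|Z_1\|_*/2}=2^d$, so we may take $(\lambda,D)=(\frac12,nd)$.

When $\|\cdot\|$ is the $\ell_2$ or $\ell_\infty$ norm, we take $(\lambda,D)=(1/(4\sqrt n),2d)$ instead. In these cases $\mathbb Ee^{\langle\theta,Z_1\rangle}$ equals $(1-|\theta|^2)^{-(d+1)/2}$ or $\prod_k(1-\theta_k^2)^{-1}$, respectively. A $\frac12$-net of $\mathcal B$ with at most $5^d$ points bounds the left side of (1) by $5^d(1-\frac1{4n})^{-nd}\le(20/3)^d\le e^{2d}$.

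## III. Limits on Privacy and Communication with Arbitrary Local Updates

We begin with the costs that no amount of local computation can remove.

**Theorem 1.** *Let $n=2$ and $X=\mathcal B$. For every norm and every $\alpha$-accurate algorithm, the following hold.*

*(a) If $0<\delta\le\alpha\le1/40$ and the algorithm is $\epsilon$-DP for $\delta$-adjacency, then $\epsilon\ge cd\delta/\alpha$.*

*(b) If $1/d\le\alpha\le c$ and each agent sends at most $B$ bits, then $B\ge cd/(\alpha\log^2d)$.*

Giving the other agents the zero objective extends both statements to any fixed $n\ge2$, with constants depending on $n$.

The proof of (b) uses a bound on minors. Let $\Lambda^jA$ denote the matrix of $j\times j$ minors of $A$.

**Lemma 1.** *There is an absolute constant $C_2\ge1$ such that, for $A$ Haar distributed on $O(m)$, integers $1\le j\le q\le m$ with $q\ge2$, and every event $S$,*
$$
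\big|\mathbb E[1_S\,\Lambda^jA]\big|\le \Pr(S)^{1-1/q}\,(C_2q/m)^{j/2}.
$$

*Proof.* By duality and Hölder's inequality, it suffices to show that $\|\langle M,\Lambda^jA\rangle\|_{L^q}\le(C_2q/m)^{j/2}$ whenever $|M|=1$.

First let $G$ be a standard Gaussian matrix with columns $g_t$. Then
$$
\langle M,\Lambda^jG\rangle=\sum_{t_1<\dots<t_j}\langle M_{t_1\dots t_j},\,g_{t_1}\wedge\dots\wedge g_{t_j}\rangle .
$$
Color the columns independently and uniformly with $j$ colors. A given term uses all colors with probability $j!/j^j\ge e^{-j}$. At the cost of a factor $e^j$ in $L^q$ norm, we may therefore fix color classes $I_1,\dots,I_j$ and keep only those terms.

Let $Y_0(t_1,\dots,t_j)$, for $t_k\in I_k$, be their coefficients with the appropriate signs. With $\iota$ denoting the interior product, define
$$
Y_k(t_{k+1},\dots,t_j)=\sum_{t\in I_k}\iota_{g_t}Y_{k-1}(t,t_{k+1},\dots,t_j).
$$
Then $|Y_0|\le1$, and $Y_j$ is the retained sum. Given the earlier classes, $Y_k$ is linear in $(g_t)_{t\in I_k}$. This linear map has operator norm at most $|Y_{k-1}|$, by Cauchy–Schwarz and $|\iota_g\omega|\le|g||\omega|$. The conditional mean of $|Y_k|^2$ is $(j-k+1)|Y_{k-1}|^2$. Gaussian concentration bounds the conditional $L^q$ norm of $|Y_k|$ by $(\sqrt j+C\sqrt q)|Y_{k-1}|$. Iterating gives $\|\langle M,\Lambda^jG\rangle\|_{L^q}\le(Cq)^{j/2}$.

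Now write $G=AP$, where $P=(G^{\rm T}G)^{1/2}$ is independent of the Haar matrix $A$. By orthogonal invariance, $\mathbb E\Lambda^jP=\kappa I$ for a scalar $\kappa$. The inequalities of Maclaurin and Jensen give
$$
\kappa\ge\exp\big(\tfrac jm\mathbb E\log|\det G|\big)\ge(cm)^{j/2},
$$
since $(\det G)^2$ is a product of independent $\chi^2_1,\dots,\chi^2_m$ variables. Finally, $\kappa\langle M,\Lambda^jA\rangle=\mathbb E[\langle M,\Lambda^jG\rangle\mid A]$, and conditional expectation contracts $L^q$. ∎

*Proof of Theorem 1.* **Packing.** Choose $4^d$ points $x_k\in\mathcal B$ at mutual distance at least $1/4$. On the instance $f_1=40\alpha\|x-x_k\|$, $f_2=0$, the event $\|\hat x-x_k\|<1/10$ has probability at least $1/2$. These events are disjoint.

Each such instance is reached from the zero instance in at most $41\alpha/\delta$ adjacent steps. Thus $1\ge\frac124^de^{-41\epsilon\alpha/\delta}$, which proves (a).

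For each public string there are at most $2^{2B}$ outputs. The same instances therefore give $2^{2B}\ge4^d/2$, so $B\ge d/2$. In the rest of the proof, $d$ is large because $1/d\le c$.

**Reduction to the Euclidean norm.** Put $m=\lfloor d/4\rfloor$. Milman's quotient-of-subspace theorem [22] provides an absolute constant $C_1\ge1$, a subspace $E$ and a linear map $S:E\to\mathbb R^{2m}$ with two properties: $|Se|\le\|e\|$, and every $w$ has a preimage of norm at most $C_1|w|$.

Given Euclidean $1$-Lipschitz convex functions $g_1,g_2$ on $\mathbb R^{2m}$, set
$$
f_i(x)=\inf_{e\in E}\big\{\tfrac12g_i(Se)+\|x-e\|\big\}.
$$
Let $e(x)$ be a nearest point to $x$ in $E$. Then $\|e-e(x)\|\le2\|x-e\|$ for all $e\in E$. Hence $f_i(x)\ge\frac12g_i(Se(x))$, with equality on $E$. The algorithm therefore produces a public vector $w=Se(\hat x)$ such that
$$
|w|\le2,\qquad \mathbb E(g_1+g_2)(w)\le\min_{|w'|\le1/C_1}(g_1+g_2)(w')+4\alpha. \tag{2}
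$$

**A linear solver.** Give the agents independent Haar matrices $A_1,A_2\in O(m)$. Define
$$
W=A_1A_2,\qquad \theta=32C_1\alpha\le\tfrac12,\qquad \rho=1-\theta,\qquad L=I-\rho W .
$$
For a public vector $a$, rescaled so that $|a|=\theta/(2C_1)$, apply (2) to
$$
g_1(u,u')=\tfrac12|u-\rho A_1u'-a|,\qquad g_2(u,u')=\tfrac12|u'-A_2u|.
$$
Both vanish at $(L^{-1}a,A_2L^{-1}a)$, which has norm at most $1/C_1$. Also $|a-Lu|\le2(g_1+g_2)(u,u')$. We obtain a public $u$ with $|u|\le d|a|$ and $\mathbb E|a-Lu|\le|a|/2$.

Now let $|a|\le3$ and use iterative refinement, starting from $u=0$. After each correction, the agents publish the residual $a-Lu$ to within $\zeta=d^{-10}$ by sending two rounded matrix-vector products. They discard the correction unless the published residual has become shorter. All vectors then have norm polynomial in $d$.

The published residuals $a_k$ satisfy $\mathbb E|a_{k+1}|\le\frac12\mathbb E|a_k|+2\zeta$. After $O(\log d)$ corrections, $\mathbb E|a_k|\le5\zeta$. The total number of bits is at most
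$$
B'=C(B+d\log d)\log d .
$$

**The solver computes a determinant.** Draw $a$ publicly and uniformly from the Euclidean ball of radius $3$. Accept if $|a_k|\le d^{-5}$ and $|u|\le1$. The first condition fails with probability at most $5d^{-5}$. When it holds, $|u-L^{-1}a|\le d^{-4}$.

For $t\le3/2$, a change of variables gives $\Pr(|L^{-1}a|\le t\mid W)=(t/3)^m\det L$. The acceptance probability $\omega(A_1,A_2)$ therefore satisfies
$$
|3^m\omega-\det L|\le d^{-2}\det L .
$$
The functions $e_j(W)=\operatorname{tr}\Lambda^jW$, $0\le j\le m$, are distinct irreducible characters of $O(m)$, so they are orthonormal. Since $\det L=\sum_j(-\rho)^je_j(W)$, we have $\mathbb E\det L=1$ and $\mathbb E(\det L)^2\le1/\theta$. For $j\le\min\{m,1/\theta\}$ it follows that
$$
\mathbb E\omega\le2\cdot3^{-m},\qquad 3^m\big|\mathbb E[\omega\, e_j(W)]\big|\ge\rho^j-d^{-2}\theta^{-1/2}\ge\tfrac18. \tag{3}
$$

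**Rectangles.** Take $q=\lfloor m/(2C_2)\rfloor$ and $j=\min\{q,\lfloor1/\theta\rfloor\}\ge c/\alpha$. Once $a$ and all coins are fixed, the accepted inputs form at most $2^{B'}$ disjoint product sets $R$.

Since $e_j(W)=\operatorname{tr}(\Lambda^jA_1\Lambda^jA_2)$, Lemma 1 gives $|\mathbb E[1_Re_j(W)]|\le2^{-j}\Pr(R)^{1-1/q}$. Sum over $R$ using Hölder's inequality, and average over $a$ and the coins using concavity. This yields
$$
\big|\mathbb E[\omega\, e_j(W)]\big|\le2^{-j}\,2^{B'/q}\,(\mathbb E\omega)^{1-1/q}.
$$
Comparison with (3) gives $B'+2m\ge q(j-4)$. Since $B\ge d/2$, we conclude that $CB\log^2d\ge cd/\alpha$. ∎

## IV. A Communication-Efficient Private Algorithm for Every Norm

We handle the constraint by a public penalty. Define
$$
\phi_i=\tfrac13\big(f_i+2\operatorname{dist}(\cdot,X)\big),\qquad \Delta(x)=\frac1n\sum_i\big(\phi_i(x)-\phi_i(x^\star)\big).
$$
Each $\phi_i$ is convex and $1$-Lipschitz. Let $P_Xx$ be a measurably chosen nearest point to $x$ in $X$. Then $3\Delta(x)\ge f(P_Xx)-f^\star+\operatorname{dist}(x,X)$. Consequently,
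$$
\Delta(P_Xx)\le\Delta(x),\qquad \Delta(x)\ge\tfrac13(\|x\|-1)_+,\qquad \|x-x^\star\|\le2+3\Delta(x). \tag{4}
$$
On $X$ we have $\Delta=(f-f^\star)/3\le2/3$.

### A. Local Updates and Communication Steps

The algorithm runs in stages. A stage has a starting point $z\in X$ and a duration $T=2^J$ with $J\ge1$. Its time variable is virtual, so message delays play no role. Put
$$
\gamma=36/T,\qquad \beta=n\lambda/\gamma .
$$
The state consists of a public position $x$, a public direction variable $p$, and registers $r_{i,0},\dots,r_{i,J+1}\in\mathbb R^d$ at each agent $i$. There are two kinds of communication step.

*Exchange at level $j$.* Agent $i$ forms $s=r_{i,j}+r_{i,j+1}$ and announces a draw $\xi$ from the law
$$
P_s(d\xi)\propto\exp\big(-\|\xi\|_*-\|s-\xi\|_*\big)\,d\xi .
$$
It then sets $(r_{i,j},r_{i,j+1})=(\xi,s-\xi)$.

*Steering.* Define
$$
h_i(x,p,r)=\langle\nabla\phi_i(x),\,\lambda v(p)-v(r)\rangle\in[-2,2].
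$$
Let $q_s$ be the probability density proportional to $\exp(-\lambda\|\xi\|_*-\|s-\xi\|_*)$. Agent $i$ forms $s=p+r_{i,0}$ and announces a draw $\xi$ from the density
$$
q_s(\xi)\big(1-\tfrac14h_i(x,\xi,s-\xi)\big). \tag{5}
$$
It then sets $(p,r_{i,0})=(\xi,s-\xi)$. Expression (5) integrates to one, because $q_s(\xi)h_i(x,\xi,s-\xi)=-\langle\nabla\phi_i(x),\nabla q_s(\xi)\rangle$ almost everywhere.

**Algorithm 1 (one stage).**

1. *Initialization.* Use the public string to draw the following independently: $x$ uniform on $z+\mathcal B/\beta$; $p$ with density proportional to $e^{-\lambda\|p\|_*}$; each register with the law of $Z_1$; and a Poisson clock of rate $4$ for each agent.
2. *Local update.* Between communication steps, with no noise and no messages,
$$
\dot x=\gamma\,v(p),\qquad \dot r_{i,0}=-\nabla\phi_i(x). \tag{6}
$$
All other variables stay fixed.
3. *Clock rings.* When its clock rings, agent $i$ exchanges at level $0$ and then steers.
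4. *Integer times.* At each $t\in\{1,\dots,T-1\}$, every agent exchanges at level $0$. It then exchanges at levels $j=1,2,\dots$ for as long as $2^{j-1}$ divides $t$.
5. *Output.* Return $z^+=P_X\big(T^{-1}\int_0^Tx(t)\,dt\big)$.

For now the announcements are real vectors. Section VI replaces them by short indices.

### B. Aggregate Tracking Relation

Every communication step preserves $y:=p+\sum_{i,j}r_{i,j}$. Hence
$$
y(t)=y(0)-\int_0^t\sum_i\nabla\phi_i(x(u))\,du. \tag{7}
$$
In contrast to the tracking relation in [1], the communication noise does not accumulate here.

## V. Convergence Analysis

### A. An Invariant Measure

Write $U=\beta\Delta(x)$ and $H=U+\lambda\|p\|_*+\sum_{i,j}\|r_{i,j}\|_*$. Let $\nu$ be the initial law of $p$ and the registers. The measure $\pi=e^{-U}dx\otimes\nu$ has density proportional to $e^{-H}$.

**Lemma 2.** *At every time $t\in[0,T]$, the law of the state is at most $M\pi$, where*
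$$
M=\beta^de^{\beta\Delta(z)+1}/\operatorname{vol}(\mathcal B).
$$

*Proof.* The bound holds initially, since $U\le\beta\Delta(z)+1$ on $z+\mathcal B/\beta$. An exchange resamples two registers from their conditional law under $\pi$, given their sum and all other variables. It therefore preserves $\pi$, and it remains to treat an interval between consecutive integer times.

Put $\Gamma=4n$ and $h=\sum_ih_i(x,p,r_{i,0})$. Under $\pi$, the conditional density of $p$ given $p+r_{i,0}=s$ is $q_s$. A ring of clock $i$ thus maps $\pi$ to $(1-h_i/4)\pi$. The kernel $\mathcal K$ of a ring of a uniformly chosen clock satisfies $\pi\mathcal K=(1-h/\Gamma)\pi$.

Let $\Phi_u$ be the flow of (6). It translates $x$ by a function of $p$, and the registers by a function of $(x,p)$. Hence it preserves Lebesgue measure. By Fubini's theorem, almost every trajectory spends zero time at points where a summand of $H$ is not differentiable. Along such a trajectory, $\dot H=h$ almost everywhere, because $\beta\gamma/n=\lambda$.

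For almost every state $w$, we can therefore integrate
$$
\frac{d}{du}e^{-\Gamma u-H(\Phi_{-u}w)}=-\Gamma\Big(1-\frac{h(\Phi_{-u}w)}{\Gamma}\Big)e^{-\Gamma u-H(\Phi_{-u}w)}
$$
over $[0,t]$. With $\#$ denoting push-forward, the result is
$$
\pi=e^{-\Gamma t}\,\Phi_t\#\pi+\int_0^t\Gamma e^{-\Gamma u}\,\Phi_u\#(\pi\mathcal K)\,du. \tag{8}
$$

Suppose the interval starts with law $\mu\le M\pi$. Let $\mu_t^k$ be the law after time $t$, restricted to the event that at most $k$ rings have occurred, and set $\mu_t^{-1}=0$. Conditioning on the last ring gives
$$
\mu_t^k=e^{-\Gamma t}\,\Phi_t\#\mu+\int_0^t\Gamma e^{-\Gamma u}\,\Phi_u\#(\mu_{t-u}^{k-1}\mathcal K)\,du .
$$
By (8) and induction, $\mu_t^k\le M\pi$ for all $k$. Letting $k\to\infty$ completes the proof. ∎

### B. One-Stage Comparison

Define
$$
R=(J+2)D+d\log(8e\beta)+3 .
$$

**Lemma 3.** *If $\beta\ge24\max\{d,R\}$, then $\mathbb E\Delta(z^+)\le\frac23\big(\Delta(z)+R/\beta\big)$.*

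*Proof.* We first bound $V:=U+\lambda\|y\|_*$. By (4), $U/8\ge d(\|x\|-1)$. Therefore
$$
\int e^{-U/8}dx\le e^d\,d!\,d^{-d}\operatorname{vol}(\mathcal B)\le e^d\operatorname{vol}(\mathcal B).
$$
Scaling gives $\mathbb E_\nu e^{7\lambda\|p\|_*/8}=8^d$. Apply Lemma 2, the triangle inequality, and (1) at each of the $J+2$ levels. At every time we obtain
$$
\mathbb Ee^{7V/8}\le M\,e^d\operatorname{vol}(\mathcal B)\,8^de^{(J+2)D}=e^{\beta\Delta(z)+R-2}.
$$
By Markov's inequality, the excess of $7V/8$ over $\beta\Delta(z)+R-2$ is stochastically dominated by a unit exponential variable. Since $\Delta(z)\le2/3$, it follows that
$$
(\mathbb EV^2)^{1/2}\le A:=\tfrac87\big(\beta\Delta(z)+R\big)\le\beta. \tag{9}
$$

Next we use a virial argument to show that, on average, $U$ is not much more than half of $V$. The process $S=\lambda\langle y,x-x^\star\rangle$ has no jumps. By (6), (7) and convexity, for almost every $t$,
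$$
\dot S=-\lambda\sum_i\langle\nabla\phi_i(x),x-x^\star\rangle+\lambda\gamma\langle y,v(p)\rangle\le\gamma(V-2U). \tag{10}
$$
By (4),
$$
|S|\le\lambda\|y\|_*(2+3U/\beta)\le2V+\frac{3V^2}{4\beta},
$$
so (9) gives $\mathbb E|S|\le3A$ at every time. Integrating (10) and using $\gamma T=36$ yields
$$
2\gamma\int_0^T\mathbb EU\,dt\le36A+6A .
$$
The time average of $\mathbb EU$ is thus at most $7A/12$. Convexity of $\Delta$ and (4) give $\mathbb E\Delta(z^+)\le7A/(12\beta)$, which is the claim. ∎

### C. Convergence in Mean

Start from a fixed $z_0\in X$ and run $K=\lceil\log_{4/3}(6/\alpha)\rceil$ stages. Stage $k$ starts from $z_{k-1}$ and returns $z_k$. Its duration $T_k$ is the least power of two such that
$$
T_k\ge\max\Big\{2,\ \frac{C_0D\ell}{n\lambda}\Big(\frac43\Big)^k\Big\},
$$
where $C_0$ is a sufficiently large absolute constant.

**Theorem 2.** *Under Assumptions 1 and 2, $\mathbb Ef(z_k)-f^\star\le3(3/4)^k$ for all $k\le K$. In particular, $\mathbb Ef(z_K)-f^\star\le\alpha/2$. Moreover, $J_k\le C\ell$ and*
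$$
T_\Sigma:=\sum_kT_k\le C\ell\Big(1+\frac{D}{n\lambda\alpha}\Big). \tag{11}
$$

*Proof.* Both choices in Section II-B satisfy $D/(n\lambda)\le8d$, and $(4/3)^K\le8/\alpha$. Thus $J_k$ and $\log\beta_k$ are at most $C(\ell+\log C_0)$, and $R_k\le CD(\ell+\log C_0)$.

On the other hand, $\beta_k\ge C_0D\ell(4/3)^k/36$. For large $C_0$, this gives $\beta_k\ge24(4/3)^k\max\{d,R_k\}$. Lemma 3, applied conditionally on $z_{k-1}$, yields
$$
\mathbb E\Delta(z_k)\le\tfrac23\Big(\mathbb E\Delta(z_{k-1})+\tfrac1{24}(3/4)^k\Big).
$$
Induction gives $\mathbb E\Delta(z_k)\le(3/4)^k$. Bound (11) follows by summing a geometric series. ∎

## VI. Differential-Privacy and Communication Analysis

### A. Sensitivity Given the Past Transcript

Assign the *weight* $b=2^{j+1}$ to an exchange at level $j$, and the weight $b=1$ to a steering step.

**Lemma 4.** *Fix the public string and all earlier announcements. Let $P$ be the law of the next announcement, and let $b$ be its weight. There is a law $Q$, determined by the fixed public information, such that*
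$$
|\log(dP/dQ)|\le b .
$$
*If $P'$ is the corresponding law for a $\delta$-adjacent instance, then*
$$
|\log(dP/dP')|\le\delta b/3 .
$$
*Both bounds hold pointwise, and $P=P'$ unless the speaker is the changed agent.*

*Proof.* The path of $x$ is public. The registers of agent $i$ are determined by the public information and $f_i$, which proves the last assertion.

Consider an exchange by agent $i$ at level $j$ and time $t$. Let $t'$ be the largest multiple of $2^j$ strictly below $t$. After the steps at time $t'$, or at initialization if $t'=0$, the registers $r_{i,0},\dots,r_{i,j+1}$ were all public. No exchange above level $j$ has occurred since then.

The sum of these registers has therefore changed in only two ways: through (6), and through transfers to $p$, whose amounts are public. The registers $r_{i,0},\dots,r_{i,j-1}$ have just been announced. Hence
$$
s=s^\circ-\int_{t'}^t\nabla\phi_i(x(u))\,du
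$$
for a public vector $s^\circ$. The integral has dual norm at most $2^j$, and it changes by at most $2^j\delta/3$ under adjacency. The triangle inequality gives $|\log(dP_s/dP_{s'})|\le2\|s-s'\|_*$. Both bounds follow with $Q=P_{s^\circ}$.

At a steering step, $r_{i,0}$ has just been announced, so $s$ is public. Take $Q=q_s$. The ratio $dP/dQ=1-h_i/4$ lies in $[\frac12,\frac32]$ and changes by at most $\delta/6$ under adjacency. Both bounds follow again. ∎

### B. Encoding the Announcements

Fix $\eta\in(0,1]$. For an announcement of weight $b$, let
$$
N=2^{\lceil3b+\log_2(6/\eta)\rceil}.
$$
A fresh part of the public string supplies independent candidates $\xi_1,\dots,\xi_N\sim Q$. Put $w=dP/dQ$. The speaker uses private coins to choose an index $k$ with probability proportional to $w(\xi_k)$, and sends only $k$. All agents treat $\xi_k$ as the announcement.

**Lemma 5.** *The law of $\xi_k$ is within total variation distance $\eta$ of $P$. For any fixed candidates, the log-probability of each index changes by at most $2\delta b/3$ under $\delta$-adjacency.*

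*Proof.* Let $\bar w$ be the average of $w(\xi_2),\dots,w(\xi_N)$. By symmetry, the density of the selected point with respect to $P$ is at most $\frac N{N-1}\mathbb E[1/\bar w]$.

We have $\mathbb E\bar w=1$, $\bar w\ge e^{-b}$ and $\operatorname{Var}\bar w\le e^b/(N-1)$. Hence
$$
\mathbb E[1/\bar w]=1+\mathbb E\big[(\bar w-1)^2/\bar w\big]\le1+\frac{e^{2b}}{N-1}.
$$
Since $N-1\ge3e^{2b}/\eta$, the density is at most $(1+\eta/3)^2\le1+\eta$. This proves the first claim.

By Lemma 4, the numerator and the denominator of $w(\xi_k)/\sum_lw(\xi_l)$ each change by a factor of at most $e^{\delta b/3}$. This proves the second claim. ∎

### C. Joint Guarantee for the Complete Transcript

The final algorithm runs the stages of Section V-C with encoded announcements and one safeguard. Before starting, the agents inspect the public clocks. If some agent has more than $12T_\Sigma+\log(8n/\alpha)$ rings over all stages, they output $z_0$ and send nothing.

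**Theorem 3.** *Under Assumptions 1 and 2, for every norm and a suitable choice of $\eta$, this algorithm is $\alpha$-accurate and each agent sends at most*
$$
B=C\,\frac d\alpha\,\log^2\frac{4nd}{\alpha}
$$
*bits. For every $\delta>0$, the complete transcript is $\delta B$-DP for $\delta$-adjacency. For the $\ell_2$ and $\ell_\infty$ norms, the same statements hold with*
$$
B=C\Big(1+\frac d{\alpha\sqrt n}\Big)\log^2\frac{4nd}{\alpha}.
$$

*Proof.* **Communication.** Each ring produces two announcements, of total weight $3$. At the integer times of a stage, an agent makes at most $T$ exchanges at level $0$, and at most $T/2^{j-1}$ at each level $1\le j\le J$. These number at most $3T$ and have total weight at most $(2+4J)T$.

Each agent therefore makes at most $N_0=27T_\Sigma+2\log(8n/\alpha)$ announcements, of total weight at most $C\ell T_\Sigma$. Set $\eta=\alpha/(8nN_0)$. An announcement of weight $b$ then takes between $3b$ and $3b+C\ell$ bits. By (11), each agent sends at most
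$$
C\ell^2\Big(1+\frac D{n\lambda\alpha}\Big)
$$
bits. The two choices of $(\lambda,D)$ give the two values of $B$.

**Accuracy.** The number of rings of one agent is Poisson with mean $4T_\Sigma$. A Chernoff bound and a union bound show that the safeguard is triggered with probability at most $\alpha/8$.

Otherwise, Lemma 5 lets us couple the encoded and unencoded runs, one announcement at a time. The coupling fails with probability at most $nN_0\eta=\alpha/8$. Since $f-f^\star\le2$ on $X$, Theorem 2 bounds the expected error by $\alpha/2+2\cdot\alpha/4=\alpha$.

**Privacy.** Fix the entire public string. This fixes the schedule and the outcome of the safeguard. The probability of a sequence of indices is the product of their conditional probabilities, and only the factors of the changed agent differ between adjacent instances.

By Lemma 5, the absolute log-ratio is at most $\frac23\delta\sum b\le\delta B$, where the sum runs over that agent's announcements. Integrating over the public string proves the claim. ∎

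For a fixed network size, a budget $\epsilon$ thus gives accuracy $\tilde O(d\delta/\epsilon)$ in every norm. The proof of Theorem 1(a) uses only the privacy of the output. Hence, in the range of that theorem, a trusted curator can improve on this accuracy by at most logarithmic factors.

## VII. Bounded and Smooth Objectives

Local preprocessing extends the communication bound beyond Assumption 1. The two results in this section concern bits only, and make no DP claim.

### A. Bounded Convex Functions on Any Convex Body

**Theorem 4.** *Let $X\subset\mathbb R^d$ be any convex body, and let $f_i:X\to[0,1]$ be convex. With $O(nd\ell^2/\alpha)$ bits per agent, the agents can find $\hat x\in X$ such that $\mathbb Ef(\hat x)\le\inf_Xf+\alpha$.*

*Proof.* Place the centroid of $X$ at the origin, and use the norm with unit ball $\mathcal B=X-X$. The classical inclusion $-X\subseteq dX$ gives $\mathcal B/(d+1)\subseteq X\subseteq\mathcal B$. Define
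$$
\hat f_i(x)=\inf_{a\in X}\big\{f_i(a)+n\|x-a\|\big\}.
$$
This function is convex and $n$-Lipschitz, and $\hat f_i\le f_i$ on $X$. Apply Theorem 3 to the functions $\hat f_i/n$ with accuracy $\alpha/(3n)$. It gives $x\in X$ with
$$
\mathbb E\,\frac1n\sum_i\hat f_i(x)\le\inf_Xf+\frac\alpha3 .
$$

Agent $i$ now chooses $a_i\in X$ with $f_i(a_i)+nt_i\le\hat f_i(x)+\alpha/3$, where $t_i=\|x-a_i\|\le1$. Write $x-a_i=t_i(b_i-c_i)$ with $b_i,c_i\in X$, and put $t=\sum_it_i$. For every $i$,
$$
u:=\frac{x+\sum_kt_kc_k}{1+t}=\frac{a_i+t_ib_i+\sum_{k\ne i}t_kc_k}{1+t}.
$$
Convexity and $0\le f_i\le1$ give $f_i(u)\le f_i(a_i)+t$. Averaging over $i$ yields $\mathbb Ef(u)\le\inf_Xf+2\alpha/3$.

Each agent sends rounded values of $t_i$ and $c_i$, using $O(d\ell)$ bits. This makes public a point $\hat u$ with $\|\hat u-u\|\le\alpha/(3(d+1))$. Output
$$
\hat x=(1-\tfrac\alpha3)\hat u=(1-\tfrac\alpha3)u+\tfrac\alpha3w,\qquad w=(\tfrac3\alpha-1)(\hat u-u).
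$$
Since $w\in\mathcal B/(d+1)\subseteq X$, we have $\hat x\in X$ and $f(\hat x)\le f(u)+\alpha/3$. ∎

### B. The Accelerated Rate in Every Norm

Smooth minimization over a high-dimensional cube needs $\tilde\Omega(1/\alpha)$ gradient queries [23], so acceleration is not available in every geometry. For bits, a gradient-tracking correction gives the accelerated rate in every norm.

**Theorem 5.** *Let each $f_i:\mathbb R^d\to\mathbb R$ be convex and differentiable, with $\|\nabla f_i(x)-\nabla f_i(x')\|_*\le\|x-x'\|$ and $\|\nabla f_i(0)\|_*\le1$. Suppose $f$ has a global minimizer $x^\star\in\mathcal B$. With $O(d\ell^2\sqrt{n/\alpha})$ bits per agent, the agents can find $\hat x$ such that $f(\hat x)-f^\star\le\alpha$ with probability at least $0.9$.*

*Proof.* Suppose a public point $z\in\mathcal B$ satisfies $f(z)-f^\star\le e$, where $e>\alpha$. Initially $z=0$ and $e=1/2$. We show how to halve $e$.

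Put $\sigma=\sqrt{2ne}$ and $\Omega=\{f\le f^\star+e\}$. Smoothness and convexity give
$$
\sum_i\|\nabla f_i(x)-\nabla f_i(x^\star)\|_*^2\le2n\big(f(x)-f^\star\big).
$$
Thus $\|\nabla f_i(x)-\nabla f_i(x^\star)\|_*\le\sigma$ on $\Omega$.

Each agent publishes a vector $g_i$ within $\sigma$ of $\nabla f_i(z)$, using $O(d\ell)$ bits. Let $\bar g$ be their mean, and set $\psi_i=f_i-\langle g_i-\bar g,\cdot\rangle$. The $\psi_i$ average to $f$. Since $\|\bar g\|_*\le2\sigma$, we have $\|\nabla\psi_i\|_*\le5\sigma$ on $\Omega$.

The function
$$
\hat\psi_i(x)=\inf_a\big\{\psi_i(a)+5\sigma\|x-a\|\big\}
$$
is therefore convex and $5\sigma$-Lipschitz, and it equals $\psi_i$ on $\Omega$. The average $\hat f$ of these functions equals $f$ on $\Omega$. By convexity along rays from $x^\star$, we have $\hat f\ge f^\star+e$ outside $\Omega$.

Let $u_e=(\alpha/e)^{1/4}/70$. Apply Theorem 3 to the functions $\hat\psi_i/(5\sigma)$ on $\mathcal B$, with accuracy $u_ee/(10\sigma)$. By Markov's inequality, with probability at least $1-u_e$ the output satisfies $\hat f\le f^\star+e/2$, and hence $f\le f^\star+e/2$. If an earlier failure makes $\hat\psi_i$ equal to $-\infty$, that agent uses the zero function.

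This step costs $O(d\ell^2\sqrt n\,(e\alpha)^{-1/4})$ bits per agent. Summing over the values $e=\frac12,\frac14,\dots$ that exceed $\alpha$ gives the stated cost, and $\sum_eu_e<0.1$. ∎

## VIII. Conclusions

For a network of fixed size, accuracy $\alpha$ costs $\tilde\Theta(d/\alpha)$ bits and a pure privacy budget of $\tilde\Theta(d\delta/\alpha)$, in the ranges of Theorem 1. These costs are the same in every norm, and one algorithm attains both by alternating noise-free local updates with short randomized messages.

The results leave logarithmic gaps, and they do not determine the optimal dependence on $n$ in a general norm. They also do not bound computation: the algorithm uses exact line integrals and exact sampling, and its encoder may examine exponentially many candidates.
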